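# Steiner Connectivity with Shortest-Path Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Steiner connectivity problem asks for a cheapest set of lines from a given pool that connects the terminals of a network. In general it is as hard to approximate as set covering. We study pools in which every line follows unique shortest paths between at most $q$ waypoints. On networks of treewidth $w$ we give a $q$-approximation algorithm that runs in polynomial time for fixed $w$. No smaller ratio works for all fixed $w$: achieving $q-\varepsilon$ is NP-hard at treewidth $(q/\varepsilon)^{O(1)}$. For $w\ge2$, the undirected and the directed cut formulation both have worst-case integrality gap $\Theta(w+\log q)$. For $q=2$, the undirected formulation has bounded gap on a class of networks if and only if the class has bounded treewidth. The upper bound on the gap rests on a reduction, valid for every instance, to a single set covering problem at a loss of a factor of three.

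## 1 Introduction

An instance of the *Steiner connectivity problem* (SCP) consists of an undirected network $G=(V,E)$ with $n$ nodes, *terminals* $T\subseteq V$, and a pool $\mathcal P$ of simple paths, called *lines*, with nonnegative costs $c_p$. A solution is a set of lines whose edges connect all terminals. We look for a solution of minimum cost. If every line has one edge, this is the Steiner tree problem.

Borndörfer, Neumann, and Pfetsch [7] introduced the SCP as the connectivity part of line planning in public transport. They showed that much of the polyhedral theory of Steiner trees extends to it. Constant-factor approximability does not, because the SCP contains set covering. A ratio of $O(\log|T|)$ follows from node-weighted Steiner trees [18]. Borndörfer and Karbstein [6] obtain the ratio $k+1$, where $k$ is the smaller of the largest number of edges and the largest number of terminals on a line.

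The reduction from set covering uses lines that wander freely through the network. A transport line, in contrast, tends to take the fastest route between a few chosen stations. To model this, let the edges have positive lengths, which need not be related to the costs. A *geodesic* is a path that is the only shortest path between its ends. We write $[a,b]$ for the geodesic with ends $a$ and $b$. A line has *waypoints* $z_1,\dots,z_s$ if it is the concatenation of $[z_1,z_2],\dots,[z_{s-1},z_s]$.

We denote by $\mathrm{SCP}(w,q)$, $q\ge2$, the problem on networks of treewidth at most $w$ in which every line has at most $q$ waypoints. With unit lengths, every instance is of this form for some $w$ and $q$. If $G$ is a tree and $T=V$, then $q=2$ and we obtain weighted tree augmentation. That problem has a classical 2-approximation [13, 17] and a $(1.5+\varepsilon)$-approximation [22]. The general ratios above are unbounded already for $\mathrm{SCP}(2,2)$.

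We ask how far the guarantees for trees extend, and how tight the formulations of [7] are for such lines. We give three answers.

- For every fixed $w$, $\mathrm{SCP}(w,q)$ has a polynomial time $q$-approximation algorithm (Theorem 2.4). The ratio $q-\varepsilon$ is NP-hard to achieve for $w=(q/\varepsilon)^{O(1)}$ (Theorem 2.5). For geodesic lines, the threshold over networks of bounded treewidth is therefore exactly 2, although trees admit better ratios.
- For $w\ge2$, both cut formulations have worst-case integrality gap $\Theta(w+\log q)$. The upper bound is attained by a randomized algorithm that is polynomial for all $w$ and $q$ (Theorem 4.4 and Proposition 4.5).
- For geodesic lines, bounded treewidth is exactly the condition under which the undirected formulation has bounded gap (Theorem 4.6).

Several ingredients come from earlier work. Splitting a path at its highest node is standard in tree augmentation [17]. Separators along a root path are used in distance labeling [14] and for sparsest cuts [16]. Our hardness proof uses agreement between several provers, as in Feige [12]. Section 3 adapts primal-dual moat growing [1, 15] and the degree count for node-minimal solutions [10, 11]. Related reductions of node-weighted Steiner problems, used to obtain logarithmic guarantees, appear in [8, 19]. Section 4 uses protrusion decompositions [5] and the quasi-uniform sampling of Varadarajan [24] and Chan et al. [9].

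Section 2 contains the $q$-approximation algorithm and the hardness results. In Section 3, we reduce an arbitrary SCP to set covering. Section 4 combines this reduction with a count of cuts to determine the integrality gaps.

## 2 Approximation & Complexity

We prove in this section that $q$ is the approximation threshold on networks of bounded treewidth. Throughout the paper, $G$ is simple, $|T|\ge2$, the pool connects $T$, and the waypoints are given. Edges that lie on no line are allowed. A single node counts as a geodesic.

We use two elementary facts.

**Lemma 2.1.**

1. *Subpaths of geodesics are geodesics. The common nodes of two geodesics, if any, form a subpath of both.*
2. *In a tree decomposition, the bags that meet a connected subgraph form a subtree. In particular, a path that meets two bags meets every bag between them.*

*Proof.* Replacing a subpath of a geodesic by a different path of no greater length would contradict uniqueness. Hence two geodesics agree between any two common nodes. For part 2, the bags containing one node form a subtree, and the subtrees of adjacent nodes intersect. □

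### 2.1 Splitting the Lines

A tree decomposition of width $w$ can be found in time $n^{O(w)}$ [3]. It can be converted into a rooted binary decomposition of width $3w+2$ and depth $O(\log n)$ [4]. We add a fixed terminal $r$ to all bags and denote the bag of tree node $i$ by $B_i$.

The set $H_i$ of *hubs* of $i$ is the union of the bags on the path from $i$ to the root, so $|H_i|=O(w\log n)$. For each $z\in V$ fix a *home* $h(z)$, a tree node whose bag contains $z$.

Let $z,z'$ be consecutive waypoints of a line $p$. Let $\ell$ be the highest tree node whose bag meets $[z,z']$, and choose a node $u\in B_\ell$ on $[z,z']$. We call $[z,u]$ and $[z',u]$ *arms* with *top* $\ell$, starting at $z$ and $z'$, respectively. By Lemma 2.1, every bag that meets one of these arms lies in the subtree of $\ell$. In particular, $u$ is a hub of both $h(z)$ and $h(z')$.

The one or two arms of $p$ that start at a waypoint $z$ form a *part* of $p$. This part has cost $c_p$ and is *located* at $h(z)$. The *split problem* asks for a cheapest set of parts whose edges connect $T$.

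**Lemma 2.2.** *Replacing the parts in an optimal solution of the split problem by their lines gives a $q$-approximate solution of the SCP.*

*Proof.* The replacement preserves connectivity and does not increase the cost. Each line is the union of at most $q$ parts, each with the cost of the line. Hence the optimum of the split problem is at most $q$ times that of the SCP. □

### 2.2 Solving the Split Problem

An arm can leave a subtree, enter other subtrees, and return. We therefore pass information both up and down the decomposition.

Let $\mathcal G_i$ be the set of geodesics with one end in $B_i$ and the other in $H_i$. Then $|\mathcal G_i|=O(w^2\log n)$, and $\mathcal G_i$ contains the arms of all parts located at $i$. For $W\subseteq\mathcal G_i$, let $f_i(W)$ be the minimum cost of a set of parts located at $i$ that has all members of $W$ among its arms. The value is $\infty$ if there is no such set.

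A *labeling* assigns sets $W_i,X_i,Y_i\subseteq\mathcal G_i$ to every tree node $i$ such that:

(i) each member of $X_i$ is a subpath of a member of $W_i$, or of a member of $X_j$ for a child $j$ of $i$;

(ii) each member of $Y_i$ has both ends in $B_i$ and is a subpath of a member of $X_i$, or of a member of $Y_j$ for the parent $j$ of $i$.

The *cost* of the labeling is $\sum_i f_i(W_i)$. Its *edges* are the one-edge members of the sets $Y_i$.

**Lemma 2.3.** *For every labeling of finite cost there is a set of parts of no greater cost that covers its edges. Conversely, for every set of parts there is a labeling of no greater cost whose edges include all edges of these parts.*

*Proof.* Given a labeling, take parts that attain each $f_i(W_i)$. By (i) and induction from the leaves, every member of an $X_i$ is a subpath of one of their arms. By (ii) and induction from the root, the same holds for every member of a $Y_i$.

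For the converse, let $W_i$ consist of the arms of the given parts located at $i$. Consider such an arm $Q=[z,u]$ with top $\ell$, traversed from $z$ to $u$.

For each $i$ on the tree path from $h(z)$ to $\ell$, let $a_i$ be the first node of $Q$ in $B_i$. It exists by Lemma 2.1. Put $[a_i,u]$ into $X_i$. For $i=h(z)$ this is $Q$ itself. Otherwise let $j$ be the child of $i$ on the tree path. Then $[z,a_i]$ meets $B_j$, so $[a_i,u]$ is a subpath of $[a_j,u]$. Thus (i) holds.

Now let $e=vv'$ be an edge of $Q$, with $v$ before $v'$. Choose a tree node $m$ with $v,v'\in B_m$, and let $i$ be the lowest common ancestor of $m$ and $h(z)$. Both $m$ and $h(z)$ lie in the subtree of $\ell$, so $[a_i,u]\in X_i$.

Every $j$ on the path from $i$ down to $m$ lies between $h(z)$ and $m$, and also between $\ell$ and $m$. Hence both $[z,v]$ and $[v',u]$ meet $B_j$. Let $Q_j$ be the subpath of $Q$ from the last node of $[z,v]$ in $B_j$ to the first node of $[v',u]$ in $B_j$. Put $Q_j$ into $Y_j$.

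The path $Q_i$ is a subpath of $[a_i,u]$. If $j'$ follows $j$ on the way to $m$, then each of the two pieces of $Q_j-e$ meets $B_j$ and $B_m$, and therefore $B_{j'}$. So $Q_{j'}$ is a subpath of $Q_j$, and (ii) holds. Finally, $Q_m=e$, so $e$ is an edge of the labeling. □

**Theorem 2.4.** *$\mathrm{SCP}(w,q)$ has a deterministic $q$-approximation algorithm whose running time is $n^{O(w^2)}$ times a polynomial in the input size.*

*Proof.* By Lemmas 2.2 and 2.3, it suffices to find a cheapest labeling whose edges connect $T$. The set $\mathcal G_i$ has $n^{O(w^2)}$ subsets. All values $f_i(W)$ can be computed by the usual dynamic program for set covering over these subsets.

Let $V_i$ be the union of the bags in the subtree of $i$. Consider an assignment of labels to this subtree, with edge set $E_i$. Call it *admissible* if:

- it satisfies (i) and (ii), except that members of $Y_i$ need not yet be subpaths as required in (ii);
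- every component of $(V_i,E_i)$ that contains a terminal meets $B_i$.

Its *pattern* is the partition of $B_i$ induced by these components, with a mark on each class whose component contains a terminal. Edges of a labeling chosen outside the subtree do not touch $V_i\setminus B_i$. Hence the second condition is necessary for reaching $r\in B_i$, and the pattern determines how $E_i$ contributes to connectivity.

For each $i$, we tabulate the minimum cost of an admissible assignment with given $X_i$, $Y_i$, and pattern. To do so, enumerate $W_i,X_i,Y_i$ and one table entry for each child. Check (i) at $i$ and (ii) at the children. Then join the patterns of the children with the edges in $Y_i$, and mark the classes of the terminals in $B_i$. Discard the combination if a marked class misses $B_i$.

At the root we require (ii), and that only the class of $r$ is marked. There are $w^{O(w)}$ patterns, so the running time is as claimed. □

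### 2.3 Hardness

We use the following form of label cover, due to Feige [12] and Raz [20]. An instance with parameter $\nu$ has:

- a bipartite graph with sides $L$ and $R$, with degrees $3^\nu$ on $L$ and $5^\nu$ on $R$;
- a set $\Sigma$ of $7^\nu$ labels and a set $\Lambda$ of $2^\nu$ symbols;
- a map $\pi_f:\Sigma\to\Lambda$ for each edge $f$.

An assignment of labels to $L$ and symbols to $R$ satisfies $f=ab$ if $\pi_f$ maps the label of $a$ to the symbol of $b$. There is a constant $\gamma>0$ such that, for every fixed $\nu$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-\gamma\nu}$ fraction can.

**Theorem 2.5.** *For every $q\ge2$ and $0<\varepsilon\le1$ there is a $w=(q/\varepsilon)^{O(1)}$ such that $\mathrm{SCP}(w,q)$ is NP-hard to approximate within $q-\varepsilon$. This holds even for $T=V$ and costs in $\{0,1\}$.*

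*Proof.* Choose $\nu=O(\log(q/\varepsilon))$ such that $D:=5^\nu\ge q$ and $\binom q2 2^{-\gamma\nu}<\varepsilon$.

*Tests.* Identify the edges at each $b\in R$ with the field $\mathbb F_D$, and fix distinct $\xi_1,\dots,\xi_q\in\mathbb F_D$. A *test* is a triple $t=(b,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_D$. Its $i$-th edge is $f(t,i)=\alpha+\beta\xi_i$. We call $(t,i)$ a *port* of the end of $f(t,i)$ in $L$. Each $a\in L$ has $15^\nu q$ ports. Let $N$ be the number of tests.

Under an assignment of labels to $L$, a port $(t,i)$ of $a$ *shows* the image of the label of $a$ under $\pi_{f(t,i)}$. Let $Z$ be the minimum, over all assignments, of the number of pairs $(t,\sigma)$ such that some port of $t$ shows $\sigma$. If all edges can be satisfied, then $Z=N$.

In the other case, fix an assignment. Let $\rho_b(\sigma)$ be the fraction of edges at $b$ that map the label of their end in $L$ to $\sigma$. For $i\ne j$, the $i$-th and $j$-th edges of a random test at $b$ are independent and uniform. So ports $i$ and $j$ of a random test show the same symbol with probability
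$$\mathbb E_b\sum_\sigma\rho_b(\sigma)^2\le\mathbb E_b\max_\sigma\rho_b(\sigma)\le2^{-\gamma\nu}.$$
The number of symbols shown in a test is at least $q$ minus the number of agreeing pairs. Hence $Z>(q-\varepsilon)N$. It remains to build an SCP with optimum $Z$.

*Network.* Create a node $r$ and junctions $o_1,\dots,o_{q-1}$. For $a\in L$, let $\Gamma_a$ be the set of all maps from $\Sigma$ to the ports of $a$. Its size $M$ is a constant. Create a node $s_{a,g}$ for each $g\in\Gamma_a$.

For each port $(t,i)$ of $a$ and each $\sigma\in\Lambda$, create a path, the *rail* $(t,i,\sigma)$. It has one node for each $g\in\Gamma_a$, in a fixed order, and its edges have length $1/(2M)$. Join its first node to $o_{i-1}$ if $i>1$, and its last node to $o_i$ if $i<q$. These junction edges have length 1.

Join node $g$ of this rail to $s_{a,g}$ if some label $\lambda$ satisfies $g(\lambda)=(t,i)$ and $\pi_{f(t,i)}(\lambda)=\sigma$. Join all other rail nodes and all junctions to $r$. The edges at $r$ and at the nodes $s_{a,g}$ have length 3 and are called *connectors*.

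*Lines.* Every connector is a line of cost 0. For each test $t$ and symbol $\sigma$, the line $p_{t,\sigma}$ has cost 1 and runs through
$$(t,1,\sigma),\ o_1,\ (t,2,\sigma),\ o_2,\ \dots,\ o_{q-1},\ (t,q,\sigma).$$

A connector is a geodesic, since all edges at one of its ends have length 3. As waypoints of $p_{t,\sigma}$, take the first nodes of its first $q-1$ rails and the last node of its last rail. The subpath between consecutive waypoints has length less than 3. Any such short path avoids connectors and has at most two junction edges. It must therefore pass from one rail to the next through their only common junction. Hence the subpath is a geodesic.

*Optimum.* Let $T=V$. The connectors form disjoint stars that cover $V$, centered at $r$ and at the nodes $s_{a,g}$. Every line $p_{t,\sigma}$ meets the star of $r$. So a set of these lines, together with the connectors, is a solution if and only if it meets every other star.

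Say that a port $(t,i)$ *supports* $\lambda$ if $p_{t,\sigma}$ is chosen for $\sigma=\pi_{f(t,i)}(\lambda)$. The star of $s_{a,g}$ is met if and only if $g(\lambda)$ supports $\lambda$ for some $\lambda$.

This holds for all $g\in\Gamma_a$ if and only if some label is supported by all ports of $a$. Indeed, if there is no such label, we can let $g$ map each label to a port that does not support it. The optimum is therefore $Z$.

*Treewidth.* Keep $r$ and the junctions in all bags. For each $a\in L$ in turn, sweep along its $30^\nu q$ rails in the order of $\Gamma_a$. A bag holds the current node of each rail and one further node, either the next node of one rail or the current $s_{a,g}$. The width is at most $(30^\nu+1)q=(q/\varepsilon)^{O(1)}$. □

A logarithmic dependence on $q$ is unavoidable even at treewidth two.

**Proposition 2.6.** *$\mathrm{SCP}(2,q)$ contains set covering with sets of size at most $q-2$. Hence, for large $q$, it is NP-hard to approximate within $\ln q-O(\ln\ln q)$.*

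*Proof.* Given elements $t_1,\dots,t_m$, take a path $b_0,\dots,b_m$ and join $t_j$ to $b_{j-1}$ and $b_j$. All lengths are 1, and $T=\{b_0,t_1,\dots,t_m\}$. The line of a set $S$ runs from $b_0$ to $b_m$ and takes the detour through $t_j$ exactly if $t_j\in S$. Its waypoints are $b_0$, the elements of $S$, and $b_m$. The solutions are the set covers, and the hardness bound is Trevisan's [23]. □

**Remark 2.7.** Give the edges $b_{j-1}b_j$ length 2 in this construction. Then every line is a shortest path, though not a unique one. Uniqueness therefore cannot be dropped from Theorem 2.4 unless $\mathrm P=\mathrm{NP}$.

## 3 Relation to Set Covering

This section makes no assumption on the network or the lines. A line *crosses* $U\subseteq V$ if it has nodes inside and outside of $U$. Let $\mathcal P_{\delta(U)}$ be the set of these lines. The undirected cut formulation of [7] is
$$
(\mathrm{SCP}_{cut})\qquad \min\ c^Tx\quad\text{s.t.}\quad \sum_{p\in\mathcal P_{\delta(U)}}x_p\ge1\quad\forall\,U\subseteq V,\ \emptyset\ne U\cap T\ne T,\qquad x\in\{0,1\}^{\mathcal P}.
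$$
We show that linearly many of its constraints determine the integer optimum up to a factor of three. A family of sets is *laminar* if any two members are nested or disjoint.

**Theorem 3.1.** *For every SCP, one can compute in polynomial time a laminar family $\mathcal L$ of fewer than $2n$ connected node sets, each containing some but not all terminals, with the following property. From any $F\subseteq\mathcal P$ that meets $\mathcal P_{\delta(U)}$ for all $U\in\mathcal L$, one can compute in polynomial time a solution of cost at most $3c(F)$.*

*Proof.* Start with $X_0=\emptyset$ and residual costs equal to $c$. As long as $X_{i-1}$ does not connect $T$, perform phase $i$:

1. Let $\mathcal A_i$ be the set of components formed by $X_{i-1}$ on $V$ that contain a terminal.
2. Let $\mathcal P_i$ be the set of lines that cross at least one member of $\mathcal A_i$.
3. Choose $p_i\in\mathcal P_i$ of minimum residual cost $\varepsilon_i$. Subtract $\varepsilon_i$ from the residual cost of every line in $\mathcal P_i$, and set $X_i=X_{i-1}\cup\{p_i\}$.

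In step 3 a line is charged once, however many components it crosses. Each phase merges components, so there are fewer than $n$ phases. The family $\mathcal L=\bigcup_i\mathcal A_i$ is laminar and hence has fewer than $2n$ members. Let $X$ be the final set of lines. Then
$$\sum_{i:\,p\in\mathcal P_i}\varepsilon_i\le c_p\quad\text{for all }p\in\mathcal P,\qquad\text{with equality for }p\in X.\tag{1}$$

Given $F$, examine the lines of $X$ in reverse order. Delete a line whenever the remaining lines, together with $F$, still connect $T$. Let $Y$ be the set that remains. We claim that
$$|Y\cap\mathcal P_i|\le2\,|F\cap\mathcal P_i|\quad\text{for all }i.\tag{2}$$
By (1), this gives
$$c(Y)=\sum_i\varepsilon_i|Y\cap\mathcal P_i|\le2\sum_i\varepsilon_i|F\cap\mathcal P_i|\le2c(F),$$
so $F\cup Y$ is the required solution.

To prove (2), fix $i$ and let $Y'=Y\setminus X_{i-1}$. Note that $Y\cap\mathcal P_i\subseteq Y'$. When a line of $Y'$ was examined, all of $X_{i-1}\cup Y'$ was still present. Hence $F\cup X_{i-1}\cup Y'$ connects $T$, and no line of $Y'$ can be removed from it.

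Call the components formed by $F\cup X_{i-1}$ on $V$ *blocks*, and call a block *special* if it contains a terminal. A special block contains a member of $\mathcal A_i$, and thus also a line of $F$ that crosses this member. The number $s$ of special blocks is therefore at most $|F\cap\mathcal P_i|$.

Consider the bipartite incidence graph between the blocks and the lines of $Y'$. For each line of $Y\cap\mathcal P_i$, select one edge to a special block. The selected edges form a forest. Extend it to a spanning forest, and take the minimal subtree that contains all special blocks.

This subtree contains every line of $Y'$, since none can be removed. It therefore contains every selected edge. All its leaves are special, so its other nodes have degree at least two. Since the average degree in a tree is below two, the degrees of the special blocks sum to at most $2s$. This proves (2). □

## 4 Integrality Gaps

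We now determine the worst-case ratio between the optimum of $\mathrm{SCP}(w,q)$ and the LP values of the cut formulations.

The strengthened directed formulation $(\mathrm{SCP}^r_{arc^+})$ of [7] uses a root $r\in T$ and a digraph on $T$ and two nodes $v_p,v'_p$ per line. Its arcs are:

- $(r,v_p)$ for $r\in p$;
- $(v_p,v'_p)$, with cost $c_p$;
- $(v'_p,v_{\tilde p})$ for distinct intersecting lines $p,\tilde p$;
- $(v'_p,t)$ for terminals $t\ne r$ on $p$.

All arcs other than $(v_p,v'_p)$ are free. The LP relaxation chooses capacities in $[0,1]$ that admit a unit flow from $r$ to each other terminal. Its flow balance constraints require that the capacity of $(v_p,v'_p)$ is at least the total capacity entering $v_p$. Its value is at least the LP value of $(\mathrm{SCP}_{cut})$ [7, Corollary 3.8]. It thus suffices to prove upper bounds for the undirected formulation and lower bounds for the directed one.

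### 4.1 Counting Cuts

In this subsection we fix a rooted binary tree decomposition of width $w$.

**Lemma 4.1.** *The nodes on $s\ge1$ geodesics can be partitioned into $O(w^4s)$ connected sets, called atoms, such that the node set of each geodesic is a union of atoms.*

*Proof.* For each end of a geodesic, mark a bag containing it. Close the marked set under lowest common ancestors. At most $4s$ tree nodes are now marked. Deleting them leaves at most $8s+1$ subtrees, each adjacent to at most two marked tree nodes.

Let $Z$ be the union of the marked bags. Every node of $Z$ on one of the geodesics becomes an atom. There are at most $4s(w+1)$ of these.

Each node outside $Z$ occurs in the bags of exactly one remaining subtree $C$. Let $V_C$ be the set of such nodes for $C$. The neighbors of $V_C$ outside $V_C$ lie in the adjacent marked bags, so there are at most $2w+2$ of them.

A *strand* is a maximal subpath of one of the geodesics inside $V_C$. No geodesic ends in $V_C$. Hence a strand is the interior of the geodesic between two of these neighbors, and there are at most $\mu=\binom{2w+2}2$ strands.

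Classify the nodes on strands by the set of strands containing them, and take the connected components of the classes as atoms. Two strands intersect in a subpath, so the class changes at most $2\mu$ times along a strand. This gives at most $\mu(2\mu+1)=O(w^4)$ atoms for each $C$. □

For $A\subseteq\mathcal P$, the *trace* of $U\subseteq V$ on $A$ is $A\cap\mathcal P_{\delta(U)}$.

**Lemma 4.2.** *There is a $\varphi=O(q\,w^42^w)$ with the following property for every instance of $\mathrm{SCP}(w,q)$. For each $A\subseteq\mathcal P$ and $k\ge1$, a laminar family of connected node sets has at most $\varphi k|A|$ distinct traces on $A$ of size between $1$ and $k$.*

*Proof.* We may assume $A\ne\emptyset$. Suppose first that the sets of the family are pairwise disjoint. Apply Lemma 4.1 to the at most $q|A|$ geodesics that make up the lines of $A$. This gives $N=O(qw^4|A|)$ atoms. At most $|A|$ sets contain a whole line of $A$. The trace of any other set is determined by the atoms it meets.

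Start a new marking, and mark the highest bag that meets each atom. At most $N(w+1)$ sets meet a marked bag. Deleting the marked tree nodes leaves at most $2N+1$ subtrees. For each remaining set $U$, all bags that meet $U$ lie in one such subtree $C$.

An atom met by $U$ meets a bag of $C$, and its highest bag lies above $C$. So it meets the bag directly above $C$. At most $w+1$ atoms do so. The number of traces is therefore at most
$$|A|+N(w+1)+(2N+1)2^{w+1}\le\varphi_0|A|,\qquad \varphi_0=O(qw^42^w),\ \varphi_0\ge1.$$

Now consider a laminar family. Keep one set for each trace of size between $1$ and $k$, and arrange these sets in a forest by inclusion. The leaves are disjoint, so there are at most $\varphi_0|A|$ of them. The same bound holds for the sets with at least two children.

Let $U$ have a single child $U'$. If some line of $A$ crosses $U'$ but not $U$, then $U$ is the smallest set of the forest that contains this line. At most $|A|$ sets are of this kind. Together with the leaves and the sets with several children, they make up at most $3\varphi_0|A|$ *basic* sets.

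Every other set has a single child, whose trace is strictly smaller. So every set reaches a basic set within $k-1$ steps down through single children. Each basic set is reached from at most $k$ sets, and $\varphi=3\varphi_0$ suffices. □

### 4.2 Rounding

The next lemma is the quasi-uniform sampling theorem of [9, 24]. We include a proof because we need its constants to be independent of $w$ and $q$.

**Lemma 4.3.** *Let $\mathcal R$ be an explicitly given family of subsets of $\mathcal P$, called rows, and let $\varphi\ge2$. Suppose that, for all $A\subseteq\mathcal P$ and $k\ge1$, at most $\varphi k|A|$ distinct sets $R\cap A$ with $R\in\mathcal R$ have size between $1$ and $k$. Let $x\in[0,1]^{\mathcal P}$ satisfy $\sum_{p\in R}x_p\ge1$ for all rows. Then a randomized polynomial time algorithm finds a set $F$ that meets all rows and has expected cost $O(\log\varphi)\,c^Tx$.*

*Proof.* Choose an integer $K=O(\log\varphi)$, $K\ge20$, such that
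$$\varphi k^2e^{-\sqrt{kK}/200}\le k^{-2}\qquad\text{for all }k\ge K.\tag{3}$$
Let $m=|\mathcal P|$, and take $\lfloor2mx_p\rfloor$ copies of each line $p$. Every row then contains at least $k_0:=m$ copies. Start with $F=\emptyset$. Before round $i$, every row not met by $F$ will contain at least $k_i$ surviving copies. We perform round $i$ if $k:=k_i\ge K$.

First we assign sets to copies. For any set $A$ of copies, the rows induce at most $\varphi k|A|$ distinct subsets of size between $1$ and $k$. So some copy $b\in A$ lies in at most $\varphi k^2$ of them. Assign to $b$ those of size exactly $k$ that contain it. Starting from the set of all surviving copies, repeat this step with $A\setminus\{b\}$ until $A$ is empty.

Every row with at least $k$ surviving copies contains a set assigned to one of its copies. This set arises when the row's intersection with $A$ drops from size $k$ to $k-1$.

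Now let each copy survive the round independently with probability $1/2$. Put
$$\eta_i=\tfrac1{10}(K/k)^{1/4},\qquad k_{i+1}=\lceil(1-\eta_i)k/2\rceil.$$
If a set assigned to $b$ retains fewer than $k_{i+1}$ copies, add the line of $b$ to $F$. This maintains the invariant. By Hoeffding's inequality and (3), it happens for a given $b$ with probability at most $\varphi k^2e^{-\eta_i^2k/2}\le k^{-2}$.

When $1\le k_I<K$ is reached, add the lines of all surviving copies to $F$. Then $F$ meets all rows.

Since $\eta_ik_i\ge K/10\ge2$, we have $k_{i+1}\le k_i/2$. Hence
$$\sum_{i<I}\eta_i\le\tfrac1{10}\sum_{j\ge0}2^{-j/4}<\tfrac23,$$
and so $k_i\ge m2^{-i}/3$ for all $i\le I$. A copy is present before round $i$ with probability $2^{-i}\le3k_i/m$. It therefore causes its line to be added with probability at most
$$\frac3m\Big(\sum_{i<I}\frac1{k_i}+K\Big)\le\frac{3(K+1)}m.$$
The copies have total cost at most $2m\,c^Tx$, so $\mathbb E\,c(F)\le6(K+1)\,c^Tx$.

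The output meets all rows for every $K\ge20$. If $\varphi$ is unknown, we try all $K$ up to $\max\{20,m+1\}$ and keep the cheapest result. □

**Theorem 4.4.** *A randomized algorithm, with running time polynomial in the input size for all $w$ and $q$, finds a solution of $\mathrm{SCP}(w,q)$ whose expected cost is $O(w+\log q)$ times the LP value of $(\mathrm{SCP}_{cut})$.*

*Proof.* Compute the family $\mathcal L$ of Theorem 3.1, and solve the LP relaxation with only the constraints for $U\in\mathcal L$. Its value is at most that of the full relaxation. By Lemma 4.2, Lemma 4.3 applies to the rows $\mathcal P_{\delta(U)}$ with $\log\varphi=O(w+\log q)$. Complete the resulting set $F$ by Theorem 3.1. □

This algorithm uses neither the lengths nor a tree decomposition, and it solves a single LP with fewer than $2n$ cut constraints.

### 4.3 Lower Bounds

**Proposition 4.5.** *For $w\ge2$ and $q\ge2$, the worst-case integrality gaps of $(\mathrm{SCP}_{cut})$ and $(\mathrm{SCP}^r_{arc^+})$ on $\mathrm{SCP}(w,q)$ are $\Theta(w+\log q)$.*

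*Proof.* The upper bound is Theorem 4.4. For the lower bound we give two instances.

For the first, let $d=\lceil w/2\rceil$. Take $w$ rails that start at $r$ and are otherwise disjoint. Each is a line of cost 1 and length less than 1. It has one node for each $d$-subset $I$ of the rails, in a fixed order. For each $I$, create a terminal $t_I$ and join it to node $I$ of every rail in $I$ by a one-edge line of cost 0 and length 1. The only other terminal is $r$. All lines are geodesics, and sweeping along the rails gives a decomposition of width $w$.

A solution must contain a rail from every $I$, so it costs at least $w-d+1>w/2$. In the digraph, put capacity $1/d$ on each arc of the paths that lead from $r$ through a rail in $I$ and its one-edge line to $t_I$. Each terminal receives a unit flow, flow balance holds with equality, and the cost is $w/d\le2$. The gap is at least $w/4$.

For the second instance, let $q\ge3$ and $d=\lfloor\log_2(q-2)\rfloor+1$. Apply the construction of Proposition 2.6, with root $b_0$ and unit costs. The elements are the nonzero vectors of $\mathbb F_2^d$, and the sets are $\{v:\langle a,v\rangle=1\}$ for $a\ne0$. Each set has size $2^{d-1}\le q-2$, and a cover needs at least $d$ sets.

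Each element lies in $2^{d-1}$ sets. Put capacity $2^{1-d}$ on all arcs $(r,v_p)$, $(v_p,v'_p)$, and $(v'_p,t)$. This is feasible and costs less than 2. The gap is at least $d/2$. □

Finally, no condition on the network weaker than bounded treewidth gives a constant gap.

**Theorem 4.6.** *Let $\mathcal C$ be a class of graphs. Consider all instances with network in $\mathcal C$, arbitrary lengths, costs, and terminals, and only geodesic lines. The integrality gap of $(\mathrm{SCP}_{cut})$ on these instances is bounded if and only if $\mathcal C$ has bounded treewidth.*

*Proof.* Sufficiency follows from Theorem 4.4. For necessity, fix $\Gamma\ge1$. Alon [2] proved that there are a finite point set $S$ in the plane and an $\varepsilon>0$ with the following property. Call a straight line *rich* if it contains at least $\varepsilon|S|$ points of $S$. Then every subset of $S$ that meets all rich lines has more than $\Gamma/\varepsilon$ points. In particular, $\varepsilon|S|>1$.

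After a rotation, point-line duality turns $S$ into pairwise crossing straight lines. Each rich line becomes a crossing point that lies on at least $\varepsilon|S|$ of them. Cut the straight lines down to chords of a circle that encloses all crossings. Join consecutive chord ends by segments to form a polygon. Let $H$ be the resulting plane graph, with Euclidean lengths.

The chords are lines of cost 1, and the polygon edges are lines of cost 0. All are geodesics, because they are straight. The terminals are one polygon node and the points dual to rich lines.

A solution must contain a chord through each of these points, so it costs more than $\Gamma/\varepsilon$. Now give value 1 to the polygon edges and $1/(\varepsilon|S|)$ to the chords. A cut that separates terminals either splits the polygon or separates one of the points from the whole polygon. In the second case it is crossed by all chords through that point. So this vector is feasible, it costs $1/\varepsilon$, and the gap exceeds $\Gamma$.

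If $\mathcal C$ has unbounded treewidth, some $G\in\mathcal C$ contains the planar graph $H$ as a minor [21]. Represent each node of $H$ by a tree in $G$, and each edge of $H$ by an edge of $G$ with the same length. Give the tree edges a common tiny length, and all remaining edges a huge length.

Each line of $H$ lifts to a unique path through the trees. For a sufficiently small tree edge length this path is a geodesic, since every other walk between its ends in $H$ is longer by a fixed positive amount. Add the tree edges as lines of cost 0, and choose one terminal in the tree of each terminal of $H$. The integer optimum is unchanged. The fractional solution extends by giving value 1 to the tree edges. Hence the gap on $G$ also exceeds $\Gamma$. □

**Remark 4.7.** For fixed $w\ge2$, Theorem 4.4 and Proposition 2.6 bound the achievable ratio by $O(\log q)$ from above and $\Omega(\log q)$ from below. For fixed $q$, Theorems 2.4 and 2.5 show that the threshold tends to $q$ as $w$ grows. We do not determine the exact threshold for an individual pair $(w,q)$. Theorem 4.6 concerns the formulation only, and we leave open whether some other method gives a constant ratio for geodesic lines in planar networks.
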